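\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\oS}{\overline{S}}

\begin{document}
\title{On the Minimum Number of Spurious Stego Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stego key that is used repeatedly is gradually exposed, because fewer and fewer wrong keys can explain the intercepted objects. Zhang and Li bounded the expected number of these spurious keys in terms of the hiding redundancy, and asked for better bounds under the stego-only attack. In this paper, for i.i.d. covers on a finite alphabet and an average distortion constraint, stronger bounds are proved for both the known-cover and the stego-only attack. For equiprobable keys, message rates below capacity and any fixed number $n\ge2$ of objects, error-free codes attain their exponents as the cover length $N$ grows. The same holds for every moment of order $0<\rho\le n-1$. The smallest unicity distance, defined through the expected number of spurious keys, can exceed the redundancy bound by an arbitrarily large factor, and can differ between the two attacks. Furthermore, for error-free codes with equiprobable keys and a nondegenerate distortion constraint, the redundancy bound is improved by a factor of order $N^{n/2}$. For uniform binary covers with Hamming distortion, the minimum expected number of possible keys is then found up to a constant factor.
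\end{abstract}

\section{Introduction}

Steganography conceals a message in an innocent cover object. An opponent may try to detect the message, to destroy it, or to extract it. In a keyed system the natural route to extraction is to recover the stego key. So it is important to know how many wrong keys are still possible after $n$ objects made with the same key have been intercepted. The attacker may hold the stego objects together with their covers (known-cover attack), or the stego objects alone (stego-only attack).

For ciphers this question goes back to Shannon \cite{sha}. Hellman \cite{hel} bounded the expected number of spurious keys from below, and Beauchemin and Brassard \cite{bb} removed his uniformity assumptions. Zhang and Li \cite{zl} carried the argument over to steganographic codes. For covers of length $N$, hiding capacity $C(D)$ and message rate $R_m$, their main theorem states that the expected number of spurious keys satisfies
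\begin{equation}\label{old}
\oS_n\ge 2^{H(K)-nN(C(D)-R_m+\varepsilon)}-1 ,
\end{equation}
where $\varepsilon$ accounts for decoding errors. Hence the unicity distance is at least about the key rate $R_k$ divided by the ``hiding redundancy'' $C(D)-R_m$. They proved (\ref{old}) for the known-cover attack and left better stego-only bounds as a problem.

Later studies of key secrecy have mostly treated particular schemes, such as substitutive and spread spectrum watermarking \cite{cff}, lattice embedding \cite{pf} and matrix embedding \cite{reg}. Bas and Furon \cite{bf} proposed another measure, the effective key length. On the other hand, moments of guessing times and list sizes are known to be governed by R\'enyi entropies \cite{ari,bl}. Recently Li et al. \cite{li} found such an effect for distribution-preserving watermarks with independently drawn keys. For an i.i.d. source, the expected number of wrong keys consistent with a text follows the R\'enyi entropy of order two, while reliable identification follows the Shannon entropy. That result concerns one generated text and involves no cover object. To our knowledge, (\ref{old}) has remained the best bound for general steganographic codes.

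In this paper we work in the model of \cite{zl}, with i.i.d. covers on a finite alphabet and an average distortion constraint, and obtain the following results.
\begin{itemize}
\item The exponent $n(C(D)-R_m)$ in (\ref{old}) is replaced, for $n\ge2$, by single-letter exponents $\Lambda_0$ and $\Lambda_1$, one for each attack, which are never larger (Theorem \ref{thm:low}). The bounds hold for every length and key distribution, and for all moments of order $0<\rho\le n-1$.
\item For equiprobable keys, rates below capacity, fixed $n$ and $N\to\infty$, both exponents are the best possible (Theorem \ref{thm:up}). This gives the least $n$ for which a long error-free code can have $\oS_n\le1$. For the known-cover attack, positive message rate and large $R_k$ it is
\[
\frac{R_k}{\min\{C(D)-R_m,\ R_m+H_\infty(P)\}}+O(1),
\]
where $H_\infty(P)$ is the min-entropy of a cover symbol. For the stego-only attack, half the entropy of a stego symbol is a further limit on the denominator (Corollary \ref{cor}).
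\item For error-free codes with equiprobable keys and a nondegenerate distortion constraint, the main term of (\ref{old}) can be multiplied by $(c\sqrt N)^n$, even where its exponent is correct (Theorem \ref{thm:fine}). For uniform binary covers with Hamming distortion, which is the LSB model of \cite{zl}, our bounds on $1+\oS_n$ are then tight up to a constant factor for each fixed $n\ge2$ (Theorem \ref{thm:lsb}).
\end{itemize}

The new exponents come from a simple fact: a repeated observation excludes no further key. Repetitions are rare, but they leave so many keys alive that they can dominate the expectation. Thus the gain concerns the expectation in (\ref{old}), other moments, and the mean cost of a key search. If one only asks that the key be unique with high probability, we show that the hiding redundancy gives the right threshold, even for the stego-only attack.

Sect. II contains the lower bounds and their consequences. The optimal codes are constructed in Sect. III. The factor $N^{n/2}$ and LSB steganography are treated in Sect. IV, and Sect. V concludes.

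\section{Information-Theoretic Analysis for the Number of Spurious Keys}

\subsection{Notations and Definitions}

Logarithms are to base 2, $h$ is the binary entropy function, $\KL$ is relative entropy, and $(x)_+=\max\{x,0\}$. The R\'enyi entropy is $H_\gamma(P)=\frac1{1-\gamma}\log\sum_aP(a)^\gamma$, with $H_1=H$ and $H_\infty(P)=-\log\max_aP(a)$.

The cover $\tX^N$ consists of $N$ independent symbols with law $P$ on a finite alphabet $\cX$, and $A=\log|\cX|$. The message $M$ is uniform on $\cM$. The key $K$ takes each value in a finite set $\cK$ with positive probability. Cover, message and key are independent. A distortion function $d:\cX\times\cX\to[0,\infty)$ is extended to sequences by averaging over the positions.

\begin{definition}[\cite{mos,zl}]
A length-$N$ code subject to distortion $D$ consists of maps $f:\cX^N\times\cM\times\cK\to\cX^N$ and $\phi:\cX^N\times\cK\to\cM$ such that the stego object $X^N=f(\tX^N,M,K)$ satisfies $\E\,d(\tX^N,X^N)\le D$. Its error probability is $P_e=\Pr\{\phi(X^N,K)\ne M\}$, and it is \emph{error-free} if $P_e=0$.
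\end{definition}

Here the distortion is averaged with the actual law of the key. Put $R_m=\frac1N\log|\cM|$ and $\varepsilon=\frac1NH(M|X^N,K)$. By Fano's inequality $\varepsilon\le P_eR_m+h(P_e)/N$.

Let $\cQ$ be the set of channels $q$ from $\cX$ to $\cX$ with $\sum_{a,a'}P(a)q(a'|a)d(a,a')\le D$. We write $H_q(X)$ and $H_q(X|\tX)$ for entropies under the law $P(a)q(a'|a)$. The hiding capacity is $C(D)=\max_{q\in\cQ}H_q(X|\tX)$. We also use
\[
D_{\min}=\sum_aP(a)\min_{a'}d(a,a'),\qquad D_{\max}=\frac1{|\cX|}\sum_{a,a'}P(a)d(a,a').
\]

The attacks are indexed by $i$. An observation is $Y=(\tX^N,X^N)$ in the known-cover attack ($i=0$), and $Y=X^N$ in the stego-only attack ($i=1$). Its law given $K=k$ is $P_k$. The attacker sees $Y^n=(Y_1,\dots,Y_n)$, made with one key and independent covers and messages. A key $k$ is \emph{possible} if $P_k(Y_j)>0$ for all $j$. The number of possible keys other than $K$ is $S_n$, and $\oS_n=\E S_n$. Thus
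\begin{equation}\label{overlap}
1+\oS_n=\sum_{k,k'}\Pr\{K=k\}\,p_{kk'}^{\,n},\qquad p_{kk'}=P_k(\operatorname{supp}P_{k'}).
\end{equation}

For an integer $n\ge2$ and a real $0<\rho\le n-1$, put
\[
t=\frac{n-1}\rho,\qquad s=t-1\ge0,\qquad \alpha=\frac n{1+\rho}\ge1 .
\]
For a rate $R$ define
\begin{align*}
F_0(q)&=\min\big\{n(H_q(X|\tX)-R),\ \ H_q(X|\tX)+sR+tH(P),\ \ A+sR+tH_n(P)\big\},\\
F_1(q)&=\min\big\{n(H_q(X|\tX)-R),\ \ \alpha H_q(X),\ \ H_q(X)+s(R+H(P)),\ \ A+s(R+H_\alpha(P))\big\},
\end{align*}
and
\[
\Lambda_i=\Lambda_i(n,\rho)=\max_{q\in\cQ}F_i(q)\ \le\ n(C(D)-R).
\]
The expectation corresponds to $\rho=1$, where $t=n-1$, $s=n-2$ and $\alpha=n/2$.

For $\gamma\ge1$ and a law $\pi$ on $\cX$, we have $(\gamma-1)H(\pi)+\gamma\KL(\pi\|P)=(\gamma-1)H_\gamma(P)+\KL(\pi\|P^{(\gamma)})$, where $P^{(\gamma)}$ is the law proportional to $P^\gamma$. Taking $\gamma=n$ and $\gamma=\alpha$ gives the standard identities
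\begin{equation}\label{renyi}
\min_\pi\Big[tH(\pi)+\frac n\rho\KL(\pi\|P)\Big]=tH_n(P),\qquad
\min_\pi\Big[sH(\pi)+\frac n\rho\KL(\pi\|P)\Big]=sH_\alpha(P).
\end{equation}

\subsection{Number of Spurious Stego Keys}

\begin{theorem}\label{thm:low}
Let $n\ge2$ and $0<\rho\le n-1$. Under attack $i\in\{0,1\}$, every length-$N$ code subject to distortion $D$ satisfies
\[
\big(\E(1+S_n)^\rho\big)^{1/\rho}\ge2^{H(K)-N(\Lambda_i(n,\rho)+n\varepsilon)},
\]
where $\Lambda_i$ is evaluated at $R=R_m$. In particular, $\oS_n\ge2^{H(K)-N(\Lambda_i(n,1)+n\varepsilon)}-1$.
\end{theorem}

\begin{IEEEproof}
Write $L=1+S_n$ and define $\Delta$ by $N\Delta=H(K)-\frac1\rho\log\E L^\rho$. Let $q(a'|a)=\frac1N\sum_{j=1}^N\Pr\{X_j=a'|\tX_j=a\}$. Then $q\in\cQ$, and subadditivity and concavity of entropy give
\begin{equation}\label{single}
H(X^N|\tX^N)\le NH_q(X|\tX),\qquad H(X^N)\le NH_q(X).
\end{equation}
It suffices to prove $\Delta\le F_i(q)+n\varepsilon$.

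We use the usual change of measure. Let $\mathbb P$ be the law of $(K,Y^n)$, and let $\mathbb Q$ be any law whose support lies in that of $\mathbb P$. Under $\mathbb Q$ the key is one of the $L$ possible keys. So Jensen's inequality gives
\begin{equation}\label{change}
\log\E L^\rho\ge\E_{\mathbb Q}\log\Big(L^\rho\,\frac{\mathbb P(K,Y^n)}{\mathbb Q(K,Y^n)}\Big)\ge\rho H_{\mathbb Q}(K|Y^n)-\KL(\mathbb Q\|\mathbb P).
\end{equation}

First take $\mathbb Q=\mathbb P$, which is the argument of \cite{bb,zl}. The observations are independent given $K$, hence
\begin{equation}\label{first}
N\Delta\le I(K;Y^n)\le n\big(H(Y)-H(Y|K)\big).
\end{equation}
In both attacks $I(K;Y)\le H(X^N|\tX^N)-H(X^N|\tX^N,K)$. Also
\[
H(X^N|\tX^N,K)\ge I(M;X^N|\tX^N,K)\ge N(R-\varepsilon).
\]
Therefore
\begin{equation}\label{red}
\Delta\le n\big(H_q(X|\tX)-R+\varepsilon\big),
\end{equation}
which accounts for the first term of $F_0$ and of $F_1$. Note that (\ref{red}) is also valid for $n=1$.

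Next let $\pi$ be a law with $\KL(\pi\|P)<\infty$. Let $Y'$ be the observation obtained when the cover symbols are drawn from $\pi$ instead of $P$, and let $P'_k$ be its law given $K=k$. Take for $\mathbb Q$ the law of $(K,Y',\dots,Y')$, in which all $n$ observations coincide. Then $H_{\mathbb Q}(K|Y^n)=H(K)-H(Y')+H(Y'|K)$, and
\begin{align*}
\KL(\mathbb Q\|\mathbb P)=\E\log\frac{P'_K(Y')}{P_K(Y')^n}
&=(n-1)H(Y'|K)+n\,\E\,\KL(P'_K\|P_K)\\
&\le(n-1)H(Y'|K)+nN\,\KL(\pi\|P)
\end{align*}
by data processing. Substituting in (\ref{change}), we get
\begin{equation}\label{second}
N\Delta\le H(Y')+sH(Y'|K)+\frac{nN}\rho\KL(\pi\|P).
\end{equation}
Moreover $H(Y'|K)\le N(R+H(\pi))$, because key, cover and message determine $Y'$.

Let $i=0$. For $\pi=P$ we have $H(Y')\le N(H(P)+H_q(X|\tX))$, so (\ref{second}) bounds $\Delta$ by the second term of $F_0$. For any $\pi$ we have $H(Y')\le N(H(\pi)+A)$, so
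\[
\Delta\le A+sR+tH(\pi)+\frac n\rho\KL(\pi\|P).
\]
By (\ref{renyi}) the best $\pi$ gives the third term.

Let $i=1$. For $\pi=P$, (\ref{single}) and (\ref{second}) bound $\Delta$ by the third term of $F_1$. For any $\pi$ we have $H(Y')\le NA$, and (\ref{second}) with (\ref{renyi}) gives the fourth term. Finally, take $\pi=P$ and add $s$ times (\ref{first}) to $n$ times (\ref{second}). The conditional entropy cancels and
\[
N\Delta\le\frac{n(s+1)}{s+n}H(Y)=\alpha H(X^N)\le N\alpha H_q(X),
\]
which is the second term.
\end{IEEEproof}

None of the terms can be improved, as the next theorem shows. Its proof occupies Sect. III.

\begin{theorem}\label{thm:up}
Fix $D>D_{\min}$, $0\le R<C(D)$, $n\ge2$, $0<\rho\le n-1$, an attack $i$ and $\delta>0$. For all large $N$ and every key set $\cK$, there is an error-free code with $\lceil2^{NR}\rceil$ messages and average distortion at most $D$ under each key, such that
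\[
\E S_n^\rho\le\xi^\rho+\xi^{\min\{\rho,1\}},\qquad \xi=|\cK|\,2^{-N(\Lambda_i(n,\rho)-\delta)} .
\]
\end{theorem}

\subsection{The Smallest Unicity Distance}

In \cite{zl} the unicity distance is the least $n$ with $\oS_n=0$. By (\ref{overlap}), read literally this number is either $1$ or infinite. We therefore use a positive threshold. Lower bounds for our definition apply to the literal one as well, and any other fixed positive threshold gives the same corollary.

\begin{definition}
The unicity distance $n_i$ of a code under attack $i$ is the least $n$ with $\oS_n\le1$.
\end{definition}

\begin{corollary}\label{cor}
Fix $D>D_{\min}$, $0<R<C(D)$ and $R_k>0$. Let the minima below run over error-free length-$N$ codes subject to distortion $D$, with $\lceil2^{NR}\rceil$ messages and $\lceil2^{NR_k}\rceil$ equiprobable keys.

(a) For $n\ge2$ and $0<\rho\le n-1$,
\[
\lim_{N\to\infty}\frac1{\rho N}\log\min\E(1+S_n)^\rho=\big(R_k-\Lambda_i(n,\rho)\big)_+ .
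\]

(b) If $R_k>C(D)-R$ and $R_k$ is none of the numbers $\Lambda_i(n,1)$, then for all large $N$ the smallest unicity distance $\min n_i$ is the least $n\ge2$ with $\Lambda_i(n,1)>R_k$. As $R_k\to\infty$ this integer is $R_k/\Gamma_i+O(1)$, where
\begin{align*}
\Gamma_0&=\min\{C(D)-R,\ R+H_\infty(P)\},\\
\Gamma_1&=\max_{q\in\cQ}\min\{H_q(X|\tX)-R,\ \tfrac12H_q(X),\ R+H_\infty(P)\}.
\end{align*}
\end{corollary}

\begin{IEEEproof}
Part (a) follows from the two theorems, since $\Lambda_i$ is continuous in $R$ and $1\le(1+S_n)^\rho\le2^\rho(1+S_n^\rho)$.

For (b), note that $(\gamma-1)H_\gamma(P)=\gamma H_\infty(P)+O(1)$ and $H(P)\ge H_\infty(P)$. Hence $\Lambda_i(n,1)=n\Gamma_i+O(1)$, with $\Gamma_i>0$. So the stated integer exists and has the stated size. At this integer Theorem \ref{thm:up} gives codes with $\oS_n\to0$. At each smaller $n$, $\oS_n\to\infty$ uniformly over all codes, by Theorem \ref{thm:low} if $n\ge2$ and by (\ref{red}) if $n=1$.
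\end{IEEEproof}

The term $\frac12H_q(X)$ has an intuitive meaning. Suppose each key uses $m$ out of $V$ stego objects. A new object lets a wrong key survive with probability about $m/V$, while an old object comes again with probability about $1/m$. These cannot both be much smaller than $V^{-1/2}$.

Part (a) also gives the cost of a key search. Let $G$ be the position of $K$ in an ordering of $\cK$ chosen after seeing $Y^n$. As in \cite{ari}, the inequality $\sum_{j\le|\cK|}1/j\le1+\ln|\cK|$ yields $\E_{\mathbb Q}\log G\ge H_{\mathbb Q}(K|Y^n)-\log(1+\ln|\cK|)$. So Theorem \ref{thm:low} holds with $(1+\ln|\cK|)G$ in place of $1+S_n$. Trying the possible keys first gives $G\le1+S_n$. Thus (a) remains true for $\E G^\rho$ with the best ordering.

In contrast, for $R>0$, fixed $n\ge2$ and sufficiently small $\rho$, the definitions give $\Lambda_0=\Lambda_1=n(C(D)-R)$. Since $\Pr\{S_n\ge1\}\le\E S_n^\rho$, whenever $R_k<n(C(D)-R)$ there are codes for which $n$ stego objects alone determine the key with probability tending to one. If $R_k>n(C(D)-R)$, the estimate of $I(K;Y^n)$ leading to (\ref{red}) and Fano's inequality exclude this. For that criterion, then, no better first-order bound exists.

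\subsection{The Analysis for Binary Covers}

Let $\cX=\{0,1\}$ with Hamming distortion and $0<D\le\frac12$, so that $C(D)=h(D)$ for every $P$.

If $P$ is uniform, the binary symmetric channel maximizes $H_q(X|\tX)$ and $H_q(X)$ together. Hence
\[
\Lambda_0(n,1)=n(h(D)-R),\qquad\Lambda_1(n,1)=n\min\{h(D)-R,\tfrac12\}.
\]
The two attacks have different exponents exactly when the redundancy exceeds half a bit. For $D=0.3$ and $R=0.1$, the smallest unicity distances grow as $1.28R_k$ and $2R_k$ respectively.

If $P(1)=p\le\frac12$, then $\Gamma_0=\min\{h(D)-R,\ R-\log(1-p)\}$. Take the parameters $R=r$ and $D=r/2$ of LSB embedding at rate $r$, and let $p=r\to0$. The redundancy is asymptotic to $\frac r2\log\frac1r$, whereas $\Gamma_1\le\Gamma_0=O(r)$. So the smallest unicity distance can exceed the bound of \cite{zl} by an arbitrarily large factor.

\section{Codes with the Fewest Spurious Keys}

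We now prove Theorem \ref{thm:up}. The code is based on random binning \cite{gp} and the method of types \cite{ck}. What has to be chosen with care is the fraction of stego objects used by a key, separately for each type of cover.

\subsection{A Random Labelling}

Consider a biregular bipartite graph with sides $\cU$ and $\cV$, each of size at most $|\cX|^N$. Let $b$ be the degree of the vertices in $\cU$, and let $0<\nu\le1$. Independently for each $v\in\cV$, leave $v$ blank with probability $1-\nu$, and otherwise give it a uniform label from $\cM$. The \emph{candidates} of $(u,m)\in\cU\times\cM$ are the neighbours of $u$ with label $m$. Given the labels, choose a candidate $g(u,m)$ uniformly and independently for each pair that has one. Call the outcome \emph{good} if
\begin{itemize}
\item[(i)] every pair has at least $b\nu/(2|\cM|)$ candidates, and
\item[(ii)] every $v$ has at most $12|\cM||\cU|/(\nu|\cV|)+N^2$ preimages under $g$.
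\end{itemize}

\begin{lemma}\label{lem}
Suppose $b\nu\ge N^2|\cM|$.

(a) The outcome is good with probability at least $1-2|\cX|^{2N}e^{-N^2/8}$.

(b) For distinct $v_1,\dots,v_j$, the probability that all lie in the range of $g$ is at most $\nu^j$.

(c) Let $\nu=1$. For distinct pairs $(u_1,v_1),\dots,(u_j,v_j)$, the probability that the outcome is good and $v_l\in g(u_l,\cM)$ for all $l$ is at most $(2|\cM|/b)^j$.
\end{lemma}

\begin{IEEEproof}
A sum $Z$ of independent indicators satisfies $\Pr\{Z\le\E Z/2\}\le e^{-\E Z/8}$, and $\Pr\{Z\ge z\}\le2^{-z}$ for $z\ge6\E Z$ \cite[Ch.~4]{mu}. There are at most $|\cX|^{2N}$ pairs $(u,m)$, since $|\cM|\le b$. So (i) fails with probability at most $|\cX|^{2N}e^{-N^2/8}$.

Fix labels satisfying (i). A vertex $v$ has $b|\cU|/|\cV|$ neighbours, and they select it independently, each with probability at most $2|\cM|/(b\nu)$. Its expected number of preimages is thus at most $2|\cM||\cU|/(\nu|\cV|)$. So (ii) fails with probability at most $|\cX|^N2^{-N^2}$, and (a) follows.

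Part (b) holds because a blank vertex is not in the range. For (c), again fix labels satisfying (i), and let $m_l$ be the label of $v_l$. The event requires $g(u_l,m_l)=v_l$ for all $l$. This is impossible if two of the pairs $(u_l,m_l)$ coincide. Otherwise the $j$ conditions are independent, and each has probability at most $2|\cM|/b$.
\end{IEEEproof}

\subsection{The Construction}

Since $R<C(D)$, we have $\Lambda_i>0$. Mix an optimal channel with a small amount of a channel of distortion $D_{\min}$. This gives a channel $q$ of distortion strictly below $D$ with
\[
F:=F_i(q)>\max\{\Lambda_i-\delta/2,\,0\}.
\]
Fix $\eta>0$ with $n\eta<\min\{F,\delta/4\}$.

Let $\tau=\lceil|\cX|\log(N+1)\rceil$ and $N'=N-\tau$. Below, $\pi$ runs over the types of length $N'$ with $\KL(\pi\|P)<\infty$. Covers of other types never occur and can be treated arbitrarily. There are at most $(N+1)^{|\cX|}$ types, so each has its own \emph{tag} in $\cX^\tau$. All $o(1)$ terms are uniform in $\pi$ and independent of $\cK$.

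Call $\pi$ \emph{typical} if $\max_a|\pi(a)-P(a)|\le N^{-1/3}$. By rounding, choose a joint type with first marginal $\pi$ that is within $O(1/N)$ of $\pi(a)q(a'|a)$ if $\pi$ is typical, and within $O(1/N)$ of $\pi(a)/|\cX|$ otherwise. Let $\cU_\pi$ and $\cV_\pi$ be the type classes of its two marginals. Join $u$ and $v$ if they have this joint type. The graph is biregular, and the standard counting estimates \cite[Ch.~2]{ck} give
\[
|\cU_\pi|=2^{N(H(\pi)+o(1))},\qquad|\cV_\pi|=2^{N(e_\pi+o(1))},\qquad b_\pi=2^{N(c_\pi+o(1))}.
\]
Here $(e_\pi,c_\pi)=(H_q(X),H_q(X|\tX))$ for typical $\pi$, and $e_\pi=c_\pi=A$ otherwise. The elements of $\cU_\pi$ are equiprobable, and
\begin{equation}\label{type}
P^{N'}(\cU_\pi)\le2^{-N(\KL(\pi\|P)-o(1))}.
\end{equation}
Define parameters by
\[
\begin{array}{llll}
i=0:&\lambda_\pi=c_\pi-R,&\ell_\pi=R+H(\pi),&\nu_\pi=1;\\[2pt]
i=1:&\lambda_\pi=\max\{F/n,\ e_\pi-R-H(\pi)\},&\ell_\pi=e_\pi-\lambda_\pi,&\nu_\pi=2^{-N(\lambda_\pi-\eta)}.
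\end{array}
\]
We have $F/n\le c_\pi-R$ by the first term of $F_i$. We also have $e_\pi-H(\pi)\le c_\pi+o(1)$, since $H_q(X)\le H(P)+H_q(X|\tX)$. So in both attacks
\begin{equation}\label{lam}
\eta<F/n\le\lambda_\pi\le c_\pi-R+o(1).
\end{equation}
It follows that $\nu_\pi\le1$ and $b_\pi\nu_\pi/|\cM|\ge2^{N(\eta-o(1))}$. Thus Lemma \ref{lem} applies for large $N$.

\medskip
\noindent\emph{\textbf{Algorithm -- Random Labelling Code}}
\begin{itemize}
\item \emph{Step 0 (keys).} For each key, run the labelling experiments on all graphs $(\cU_\pi,\cV_\pi)$ independently, conditioned on all outcomes being good. Different keys are treated independently. Denote the resulting maps by $g_{k,\pi}$.
\item \emph{Step 1 (embedding).} Let $u$ be the first $N'$ cover symbols and $\pi$ their type. Output $g_{k,\pi}(u,m)$ followed by the tag of $\pi$.
\item \emph{Step 2 (extraction).} Read $\pi$ from the tag. Output the label of the first $N'$ stego symbols in the labelling for $k$ and $\pi$.
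\end{itemize}

By Lemma \ref{lem}(a), the event conditioned on for one key has probability at least $\frac12$ for large $N$. Every realization is error-free. Atypical covers have total probability $o(1)$ by Chebyshev's inequality, $\tau/N\to0$, and $d$ is bounded. Hence the average distortion under each key is that of $q$ plus $o(1)$, which is at most $D$ for large $N$.

\subsection{Counting the Spurious Keys}

In the known-cover attack we delete the last $\tau$ cover symbols from each observation. They are independent of everything else, so $S_n$ is unchanged. For an observation $y$ with tag $\pi$, put $\theta(y)=2^{-N(\lambda_\pi-\eta)}$. For $i=0$ and large $N$ we have $2|\cM|/b_\pi\le\theta(y)$. Apply Lemma \ref{lem}(c) if $i=0$ and Lemma \ref{lem}(b) if $i=1$. For distinct $y_1,\dots,y_j$ and any key $k'$, over the choice of the code,
\begin{equation}\label{surv}
\Pr\{P_{k'}(y_l)>0\text{ for all }l\}\le2\prod_{l=1}^j\theta(y_l),
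\end{equation}
where the factor 2 pays for the conditioning.

Every realization also satisfies
\begin{equation}\label{flat}
P_k(y)\le2^{-N(\KL(\pi\|P)+\ell_\pi-o(1))}.
\end{equation}
For $i=0$ this holds because $P_k(y)\le P^{N'}(\cU_\pi)/(|\cU_\pi||\cM|)$. For $i=1$, property (ii) gives
\[
P_k(y)\le P^{N'}(\cU_\pi)\Big(\frac{12}{\nu_\pi|\cV_\pi|}+\frac{N^2}{|\cM||\cU_\pi|}\Big),
\]
and (\ref{flat}) follows from $\ell_\pi=e_\pi-\lambda_\pi\le R+H(\pi)$.

We claim that for every $\pi$,
\begin{equation}\label{key}
\lambda_\pi+t\ell_\pi+\frac n\rho\KL(\pi\|P)\ge F-o(1).
\end{equation}
There are three cases.
\begin{itemize}
\item If $i=0$, then $\lambda_\pi+t\ell_\pi=c_\pi+sR+tH(\pi)$. For typical $\pi$ use the second term of $F_0$. For atypical $\pi$ use (\ref{renyi}) and the third term.
\item If $i=1$ and $\lambda_\pi=F/n$, then $e_\pi\ge H_q(X)\ge F/\alpha=(1+\rho)\lambda_\pi$. So $\ell_\pi\ge\rho\lambda_\pi$ and $\lambda_\pi+t\ell_\pi\ge n\lambda_\pi=F$.
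\item If $i=1$ and $\lambda_\pi>F/n$, then $\lambda_\pi+t\ell_\pi=e_\pi+s(R+H(\pi))$. For typical $\pi$ use the third term of $F_1$. For atypical $\pi$ use (\ref{renyi}) and the fourth term.
\end{itemize}

Now fix the true key $k$ and its maps. Put
\[
\omega_j=\sum_yP_k(y)^j\,\theta(y)^\rho,\qquad\zeta=2^{-N\rho(F/n-\eta)}.
\]
By (\ref{lam}), $\omega_1\le\zeta$. By (\ref{type}), (\ref{flat}) and (\ref{key}),
\[
\omega_n\le\sum_\pi2^{-N[n\KL(\pi\|P)+(n-1)\ell_\pi+\rho(\lambda_\pi-\eta)-o(1)]}\le2^{-N\rho(F-\eta-o(1))}\le\zeta^n
\]
for large $N$, since $n\ge2$. H\"older's inequality then gives, for $1\le j\le n$,
\[
\omega_j\le\omega_1^{(n-j)/(n-1)}\,\omega_n^{(j-1)/(n-1)}\le\zeta^j .
\]

Let $\mu=2|\cK|\prod_y\theta(y)$, the product being over the distinct values among $Y_1,\dots,Y_n$. Group the sequences $y^n$ by the partition $\mathcal B$ of $\{1,\dots,n\}$ that records which entries are equal. There are at most $n^n$ partitions, so
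\[
\E\mu^\rho\le(2|\cK|)^\rho\sum_{\mathcal B}\prod_{B\in\mathcal B}\omega_{|B|}\le(2|\cK|)^\rho n^n\zeta^n\le2^\rho n^n\,2^{-N\rho\delta/4}\,\xi^\rho=o(1)\,\xi^\rho .
\]

The maps of the other keys are independent of each other and of $Y^n$. By (\ref{surv}), given $Y^n$ the number $S_n$ is binomial with mean at most $\mu$. If $\rho\le1$, Jensen's inequality gives $\E S_n^\rho\le\E\mu^\rho$. If $\rho>1$, we use Rosenthal's inequality \cite{ros}, which for a sum $Z$ of independent indicators reads $\E Z^\rho\le c_\rho(\E Z+(\E Z)^\rho)$. It gives
\[
\E S_n^\rho\le c_\rho\big((\E\mu^\rho)^{1/\rho}+\E\mu^\rho\big).
\]
In both cases the bound of Theorem \ref{thm:up} holds for large $N$ on average over the random code. So it holds for some realization, and the theorem is proved. \hfill$\blacksquare$

\section{A Finer Bound and LSB Steganography}

When $\Lambda_i(n,1)=n(C(D)-R)$, the exponent in (\ref{old}) is correct. The bound still misses a factor that grows with $N$, analogous to the $\frac12\log N$ redundancy of lossy source coding \cite{zyw}.

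\begin{theorem}\label{thm:fine}
Let $D_{\min}<D<D_{\max}$. There is $c>0$, depending only on $P$, $d$ and $D$, such that every length-$N$ code subject to distortion $D$ with equiprobable keys and $P_e\le\frac12$ satisfies, under both attacks and for all $n\ge1$,
\[
\oS_n\ge\big(c\sqrt N\big)^n\,2^{H(K)-nN\left(\frac{C(D)}{1-P_e}-R_m\right)}-1 .
\]
\end{theorem}

\begin{IEEEproof}
Knowing the covers can only exclude keys, so we treat the known-cover attack. Let $q^*(a'|a)=2^{-\beta d(a,a')}/Z(a)$, where $Z(a)$ normalizes. As $\beta$ goes from $0$ to $\infty$, the distortion of $q^*$ moves continuously from $D_{\max}$ to $D_{\min}$. Fix $\beta>0$ for which it equals $D$. For $q\in\cQ$,
\[
H_q(X|\tX)\le\E_q[-\log q^*(X|\tX)]\le\beta D+\E\log Z(\tX),
\]
with equality for $q=q^*$. So the right side is $C(D)$. For sequences $u,x$ put
\[
J(u,x)=-\sum_{j=1}^N\log q^*(x_j|u_j)=\beta Nd(u,x)+\sum_{j=1}^N\log Z(u_j).
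\]
Then $J\ge0$, and the code satisfies $\E J(\tX^N,X^N)\le NC(D)$.

Let $r(u,x)$ be the probability, given the cover $u$, that the stego object is $x$ and is decoded correctly. Let $L(u,x)$ count the keys possible for the single observation $(u,x)$. For each key only the message $\phi(x,k)$ contributes to $r(u,x)$. Hence $r(u,x)\le L(u,x)/(|\cK||\cM|)$, and
\begin{equation}\label{coll}
\bar p:=\frac1{|\cK|^2}\sum_{k,k'}p_{kk'}=\frac{\E L(\tX^N,X^N)}{|\cK|}\ge|\cM|\sum_{u,x}P^N(u)\,r(u,x)^2 .
\end{equation}
With $T=(NC(D)+1)/(1-P_e)$ we have
\begin{equation}\label{test}
\sum_{u,x}P^N(u)\,r(u,x)\,(T-J(u,x))_+\ge(1-P_e)T-NC(D)=1 .
\end{equation}

Let $\E^*$ refer to the cover sent through the memoryless channel $q^*$. Under this law $J$ is a sum of $N$ bounded i.i.d. variables. They are not constant, because $\beta>0$ and $D_{\min}<D_{\max}$. By the Berry--Esseen theorem \cite[Ch.~XVI]{fel}, $J$ lies in any given interval of length one with probability at most $c_1/\sqrt N$, where $c_1$ depends only on $P$, $d$ and $D$. Therefore
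\begin{equation}\label{norm}
\sum_{u,x}P^N(u)(T-J(u,x))_+^2=\E^*\big[2^J(T-J)_+^2\big]\le\frac{c_12^T}{\sqrt N}\sum_{j\ge0}\frac{(j+1)^2}{2^j}=\frac{12c_12^T}{\sqrt N}.
\end{equation}
Applying the Cauchy--Schwarz inequality to (\ref{test}), and using (\ref{coll}) and (\ref{norm}), gives $\bar p\ge|\cM|\sqrt N\,2^{-T}/(12c_1)$. By (\ref{overlap}) and convexity, $1+\oS_n\ge|\cK|\,\bar p^{\,n}$. Since $T\le NC(D)/(1-P_e)+2$, the theorem holds with $c=1/(48c_1)$.
\end{IEEEproof}

In \cite{zl} the LSBs of an image are modelled as uniform bits. For this model our bounds are tight up to a constant. The codes are keyed versions of matrix embedding with random linear codes \cite{fs}.

\begin{theorem}\label{thm:lsb}
Let the cover be uniform on $\{0,1\}^N$, with Hamming distortion. Fix $0<D<\frac12$, $0<R<h(D)$ and $n\ge2$, and put
\[
\kappa_0=N(h(D)-R)-\tfrac12\log N,\qquad\kappa_1=\min\{\kappa_0,\,N/2\}.
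\]
For large $N$, the minimum of $1+\oS_n$ under attack $i$, over error-free codes subject to distortion $D$ with $2^{\lfloor NR\rfloor}$ messages and $|\cK|$ equiprobable keys, is
\[
\Theta\big(1+|\cK|\,2^{-n\kappa_i}\big).
\]
The implied constants depend only on $n$, $D$ and $R$.
\end{theorem}

\begin{IEEEproof}
The lower bound follows from $\oS_n\ge0$, Theorem \ref{thm:fine}, and Theorem \ref{thm:low} with $\Lambda_1(n,1)\le n/2$.

For the upper bound we work over $\mathbb F_2$. Put $\kappa=\lfloor\kappa_i\rfloor-c_0$, where the integer constant $c_0\ge0$ is chosen below, and $l=\lfloor NR\rfloor+\kappa$. Then $2^l\le2^{Nh(D)-c_0}/\sqrt N$. Let $B$ be a uniform $l\times N$ matrix. Let $W(\sigma)$ be the least weight of a solution of $Be=\sigma$, or $N$ if there is none. For $1\le w\le N$, the vectors $Be$ with $e$ of weight $w$ are uniform and pairwise independent. So Chebyshev's inequality gives $\Pr\{W(\sigma)>w\}\le2^l/\binom Nw$.

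Fix $D'\in(D,\frac12)$, and let $w_0=\lfloor ND\rfloor-1$ and $w_1=\lfloor ND'\rfloor$. Between $w_0$ and $w_1$ the ratio of successive binomial coefficients is at least a constant greater than one. Stirling's formula gives $\binom N{w_0}=\Theta(2^{Nh(D)}/\sqrt N)$. Hence, for every $\sigma$,
\[
\E(W(\sigma)-w_0)_+\le\sum_{w=w_0}^{w_1}\frac{2^l}{\binom Nw}+\frac{N2^l}{\binom N{w_1}}=O(2^{-c_0}).
\]
Choose $c_0$ to make this at most $\frac14$. By Markov's inequality, with probability at least $\frac34$,
\begin{equation}\label{avg}
2^{-l}\sum_\sigma W(\sigma)\le w_0+1\le ND .
\end{equation}

Split $B$ into its first $\lfloor NR\rfloor$ rows $B_1$ and its last $\kappa$ rows $B_2$. Independently, take a uniform vector $z\in\mathbb F_2^\kappa$ and a $\kappa\times N$ matrix $B_3$, which is uniform if $i=0$ and zero if $i=1$. Condition on (\ref{avg}) and on both $B$ and $\binom{B_1}{B_2+B_3}$ having rank $l$. This event has probability at least $\frac34-2\cdot2^{l-N}\ge\frac12$. Give each key an independent triple $(B,B_3,z)$ with this conditional law.

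To embed $m$ in $u$, output $x=u+e(\sigma)$, where $e(\sigma)$ is a fixed lightest solution of $Be=\sigma$ and
\[
\sigma=\big(m+B_1u,\ z+(B_2+B_3)u\big).
\]
Then $B_1x=m$, so the code is error-free. The vector $\sigma$ is uniform, so (\ref{avg}) gives the distortion constraint. Every observation satisfies
\begin{equation}\label{affine}
B_2x+B_3u+z=0 .
\end{equation}

We also have $P_k(y)\le2^{-\kappa}$ for all $y$. For $i=0$ this follows from $P_k(y)\le2^{-N}$. For $i=1$ and fixed $m$, the map $u\mapsto x$ commutes with translations by $\ker B$. So $x$ is uniform on the coset $Bx=(m,z)$, and $P_k(y)\le2^{-(N-\kappa)}\le2^{-\kappa}$ because $\kappa\le N/2$.

Let $j$ be the largest number of affinely independent points among $Y_1,\dots,Y_n$. For a wrong key, before conditioning, the left side of (\ref{affine}) is a uniformly random affine function of the observation. So, given $Y^n$, this key is possible with probability at most $2\cdot2^{-\kappa j}$. Reveal the observations one at a time, with the true key and its triple fixed. Each lies in the affine hull of the earlier ones with probability at most $2^n2^{-\kappa}$, and otherwise increases the count $j$ by one. By induction $\E\,2^{-\kappa j}\le\big((1+2^n)2^{-\kappa}\big)^n$. Hence some realization has $\oS_n\le2(1+2^n)^n|\cK|\,2^{-n\kappa}$, as required.
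\end{IEEEproof}

For the parameters $R=r$ and $D=r/2$ of LSB embedding at rate $0<r<1$, the redundancy $h(r/2)-r$ is less than $\frac12$. Under both attacks, therefore, the least expected number of possible keys has order
\[
1+|\cK|\,N^{n/2}\,2^{-nN(h(r/2)-r)} .
\]

\section{Conclusion}

The hiding redundancy is only one of the quantities that keep spurious stego keys alive. The message rate and the R\'enyi entropies of the cover give another limit, and in the stego-only attack the entropy of the stego symbols gives a third. For i.i.d. covers, average distortion, equiprobable keys and a fixed number of objects, these limits together determine the exponent of the minimum expected number of possible keys. This answers the stego-only question of \cite{zl} in that setting.

Our constructions show how weak a code can be. They do not bound the unicity distance of a given code from above. Tightness up to a constant factor has been proved only for uniform binary covers. Its extension to other covers, moments of order $\rho>n-1$, and covers with memory remain to be studied.

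\end{document}
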